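\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}_{s,d}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Error Bound for\\ Sparse High-Dimensional Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse isotonic regression, one estimates a coordinate-wise monotone function that depends on only $s$ of its $d$ arguments. Gamarnik and Gaudio gave an explicit exponential tail bound for the $L_2$ error of the least squares estimator. We prove their bound, with the same constants, from two elementary lemmas and Markov's inequality. The proof uses no VC theory, no chaining, and no enumeration of monotone labelings. It also gives a stronger tail bound and a larger regime of statistical consistency.
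\end{abstract}

\section{Introduction}
For $A\subseteq[d]$ and $x,x'\in[0,1]^d$, let $x\preceq_A x'$ mean that $x_k\le x'_k$ for every $k\in A$. A function $g:[0,1]^d\to[0,1]$ is \emph{$A$-monotone} if $x\preceq_A x'$ implies $g(x)\le g(x')$. Such a function depends only on the coordinates in $A$. Let $\F$, for $1\le s\le d$, consist of the functions that are $A$-monotone for some $A$ of size $s$. The \emph{sparse isotonic regression problem} asks for an estimate of an unknown $f\in\F$ from $n$ noisy samples.

The problem is due to Gamarnik and Gaudio (\cite{GG19}), whose main theorem bounds $\Prob(\Vert\hat f_n-f\Vert_2\ge\epsilon)$ for the least squares estimator $\hat f_n$. Their proof starts from an inequality of Gamarnik (\cite{Gam99}) involving the expected VC entropy. The entropy is bounded by the number of monotone labelings of the sample, and this by a power of the number of binary labelings. The binary labelings are then counted through border cells and a bound of Moshkovitz and Shapira (\cite{MS14}) on high-dimensional integer partitions. The later paper \cite{GG20} follows the same route.

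Our aim is to prove the theorem without any of these steps. We group the functions in $\F$ by their rounded values on one grid, which depends neither on the sample nor on $n$. Markov's inequality shows that if a group has a member far from $f$, then the whole group is exponentially unlikely to contain $\hat f_n$. A union bound finishes the argument. Since the number of groups does not grow with $n$, we can afford to count all tables of rounded values, monotone or not, and so the combinatorial problem disappears.

Multivariate isotonic regression has also been studied by empirical process methods. Gao and Wellner (\cite{GW07}) bound the bracketing entropy of monotone functions by a multiscale construction. In fixed dimension $s\ge2$, Han et al.\ (\cite{HWCS19}) and Han (\cite{Han19}) obtain the optimal squared error $n^{-1/s}$ up to logarithmic factors, the latter by chaining with brackets. These rates are better in $n$ than those of \cite{GG19} or of this paper. The arguments are much longer, and they leave the dependence on the dimension unspecified, so they do not yield the explicit bound considered here.

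The ideas we use are classical. Dominating a group of likelihood ratios by a single function goes back to Wald (\cite{Wald49}), and Wong and Shen (\cite{WS95}) give exponential bounds of this kind. Exponential moments of the excess loss are a standard tool for empirical risk minimization (\cite{MW14}, \cite{vE15}). Bounding a monotone function by its values at opposite corners of a grid cell is also well known (see e.g.\ \cite{FLN17}, \cite{Kun18}), and is related to the border cell count of \cite{GG19}, which is credited there to \cite{DGL96}. Our contribution is the observation that the crudest forms of these ideas prove the full theorem.

Section \ref{sec:algorithm} recalls the estimator, and Section \ref{sec:results} states the results. The proofs are in the Appendix, and they rely on none of the cited work.

\section{The algorithm for sparse isotonic regression}\label{sec:algorithm}
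Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be the samples, and let $\mathcal R\subseteq[0,1]$ be the range of $f$. The \emph{Simultaneous Algorithm} (Algorithm 1 of \cite{GG19}) chooses a set $\hat A\subseteq[d]$ of size $s$ and values $F_1,\dots,F_n\in\mathcal R$ so as to
\[
\text{minimize }\sum_{i=1}^n(Y_i-F_i)^2\quad\text{subject to}\quad F_i\le F_j\ \text{ whenever }X_i\preceq_{\hat A}X_j .
\]
It returns an $\hat A$-monotone function $\hat f_n$ with $\hat f_n(X_i)=F_i$. For example, $\hat f_n(x)$ may be the largest $F_i$ with $X_i\preceq_{\hat A}x$, or $\inf\mathcal R$ if there is no such $i$.\footnote{The interpolation rule in \cite{GG19} is printed without the subscript $\hat A$. We read it as the proof there does, where the output is taken to be $s$-sparse.} The true active set with the values $F_i=f(X_i)$ is feasible, so
\begin{equation}\label{eq:fit}
\hat f_n\in\F\qquad\text{and}\qquad\sum_{i=1}^n\big(Y_i-\hat f_n(X_i)\big)^2\le\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2 .
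\end{equation}
From now on, $\hat f_n$ may be any estimator satisfying \eqref{eq:fit}.

\section{Results on the Noisy Output Model}\label{sec:results}
We work in the Noisy Output Model of \cite{GG19}. The samples are independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^d$ and $Y=f(X)+W$ with $f\in\F$. The noise $W$ has mean zero and is independent of $X$, and $Y\in[0,1]$ almost surely. Logarithms are natural.

\begin{definition}[Error and Consistency]
Write $\Vert g-f\Vert_2^2\triangleq\int_{[0,1]^d}(g(x)-f(x))^2\,dx$. The estimator $\hat f_n$ is \emph{consistent} if $\Vert\hat f_n-f\Vert_2\to0$ in probability as $n\to\infty$. Here $s$, $d$ and $f$ may vary with $n$.
\end{definition}

The main theorem of \cite{GG19} is the following.

\begin{theorem}[Theorem 1 in \cite{GG19}]\label{thm:main}
For every $\epsilon>0$,
\[
\Prob\left(\Vert\hat f_n-f\Vert_2\ge\epsilon\right)\le6\binom ds\exp\left\{\left(\left\lceil\frac{2^{11}}{\epsilon^2}\right\rceil-1\right)\left(2^s+2\log(2)-1\right)n^{\frac{s-1}{s}}-\frac{3\epsilon^3n}{41\times2^{10}}\right\}.
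\]
\end{theorem}

We obtain it from the next bound by comparing constants.

\begin{theorem}\label{thm:strong}
Let $0<\epsilon\le1$ and $M=24s/\epsilon^2$. Then
\[
\Prob\left(\Vert\hat f_n-f\Vert_2\ge\epsilon\right)\le\binom ds\exp\left\{M^s\log(M)-\frac{\epsilon^2n}{32}\right\}.
\]
\end{theorem}

The comparison shows that whenever the bound in Theorem \ref{thm:main} is less than $1$, the probability is in fact at most $\binom ds e^{-\epsilon^2n/64}$. All $s\ge1$ are covered.\footnote{The argument in \cite{GG19} needs a repair when $s=1$. Its bound on the expected number of binary labelings is then a constant, whereas $n$ distinct points on a line have $n+1$ such labelings.}

\begin{corollary}\label{cor:consistency}
If $n^{1/s}=\omega(s)$ and $n=\omega(s\log(d))$, then $\hat f_n$ is consistent.
\end{corollary}

This contains Corollary 1 of \cite{GG19}, whose first hypothesis is the more restrictive $n^{1/s}=e^{\omega(s)}$.

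\section{Conclusion}
One grid and one exponential moment suffice to prove the error bound for sparse isotonic regression. Monotonicity enters only once, to bound a function on a cell by its values at two corners. We have not revisited the other results of \cite{GG19}, on labeling numbers, support recovery and the Noisy Input Model.

\appendix
\section{Proofs for the Noisy Output Model}
We first divide $\F$ into groups.

\begin{lemma}\label{lem:grid}
For every integer $m\ge1$, the set $\F$ is a union of at most $\binom ds(m+1)^{(m+1)^s}$ groups with the following property. For each group $\C$ and each $g\in\C$, there is a step function $w$ such that
\[
|h-g|\le w\ \text{ for all }h\in\C,\qquad\text{and}\qquad\E[w(X)]\le\frac{s+1}{m}.
\]
\end{lemma}

\begin{proof}
Fix one of the $\binom ds$ sets $A$, and regard the $A$-monotone functions as functions on $[0,1]^s$. Group them according to the table of integers $\lfloor m\,g(z)\rfloor$, $z\in\{0,\frac1m,\dots,1\}^s$. A table has $(m+1)^s$ entries, each with $m+1$ possible values, which gives the count.

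Let $x^-$ and $x^+$ be the result of rounding each coordinate of $x$ down and up, respectively, to a multiple of $\frac1m$. Two functions $g,h$ in the same group differ by at most $\frac1m$ on the grid, so monotonicity gives
\[
g(x^-)\le g(x)\le g(x^+)\qquad\text{and}\qquad g(x^-)-\tfrac1m\le h(x)\le g(x^+)+\tfrac1m .
\]
Hence $|h(x)-g(x)|\le w(x)\triangleq g(x^+)-g(x^-)+\frac1m$.

The point $X^+$ is uniform on $\{\frac1m,\dots,1\}^s$, and $X^-$ is uniform on $\{0,\dots,\frac{m-1}m\}^s$. In $\E[g(X^+)]-\E[g(X^-)]$, the points common to both sets cancel. The remaining positive terms come from points with a coordinate equal to $1$. There are at most $sm^{s-1}$ of these, and each contributes at most $m^{-s}$. Thus $\E[w(X)]\le\frac sm+\frac1m$.
\end{proof}

The proof places each $g\in\F$ between step functions with arbitrarily close integrals, so these functions are Lebesgue measurable. Next we compare the fit of $g$ with that of $f$. For $x\in[0,1]^d$ and $y\in[0,1]$, let
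\[
R_g(x,y)\triangleq\exp\left\{\frac{(y-f(x))^2-(y-g(x))^2}{8}\right\}.
\]
In this notation, the inequality in \eqref{eq:fit} reads $\prod_{i=1}^nR_{\hat f_n}(X_i,Y_i)\ge1$.

\begin{lemma}\label{lem:moment}
For all $g,h\in\F$,
\[
\E[R_g(X,Y)]\le1-\frac{\Vert g-f\Vert_2^2}{16}\qquad\text{and}\qquad R_h(x,y)\le R_g(x,y)+\frac{|h(x)-g(x)|}{3}.
\]
\end{lemma}

\begin{proof}
Let $D=g(X)-f(X)$. Then $R_g(X,Y)=e^T$, where
\[
T=\frac{D\,\big(2Y-f(X)-g(X)\big)}{8}=\frac{2DW-D^2}{8}.
\]
The first expression shows that $|T|\le|D|/4\le1$, and the second that $\E[T]=-\E[D^2]/8$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\E[e^T]\le1-\frac{\E[D^2]}{8}+\frac{\E[D^2]}{16}=1-\frac{\Vert g-f\Vert_2^2}{16}.
\]
For the other claim, view $R_g(x,y)$ as a function of $u=g(x)\in[0,1]$. Its derivative is at most $\frac14|y-u|\,e^{1/8}<\frac13$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
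Apply Lemma \ref{lem:grid} with $m=\lceil22s/\epsilon^2\rceil$, so that $m+1\le M$ and $\frac{s+1}{3m}\le\frac{\epsilon^2}{32}$. Call a group $\C$ \emph{bad} if it contains some $g$ with $\Vert g-f\Vert_2\ge\epsilon$. Fix a bad group, such a $g$, and the corresponding $w$. None of these depends on the sample. If $\hat f_n\in\C$, then \eqref{eq:fit} and the two lemmas give
\[
1\le\prod_{i=1}^nR_{\hat f_n}(X_i,Y_i)\le\prod_{i=1}^n\left(R_g(X_i,Y_i)+\frac{w(X_i)}{3}\right).
\]
The factors on the right are independent and nonnegative, and each has mean at most $1-\frac{\epsilon^2}{16}+\frac{s+1}{3m}\le1-\frac{\epsilon^2}{32}$. By Markov's inequality,
\[
\Prob\big(\hat f_n\in\C\big)\le\left(1-\frac{\epsilon^2}{32}\right)^n\le e^{-\epsilon^2n/32}.
\]
If $\Vert\hat f_n-f\Vert_2\ge\epsilon$, then $\hat f_n$ lies in a bad group. There are at most $\binom ds\exp\{M^s\log(M)\}$ groups, so the union bound completes the proof.
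\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The error never exceeds $1$, so we may assume that $\epsilon\le1$. We may also assume that the exponent in the statement is negative, since the bound is trivial otherwise. Then
\[
\frac{2^{10}}{\epsilon^2}\,2^s\,n^{\frac{s-1}{s}}<\frac{\epsilon^3n}{2^{10}},\qquad\text{that is,}\qquad\frac{2^s}{\epsilon^3}<2^{-20}\epsilon^2n^{1/s}.
\]
As $24^{3/2}\le2^7$ and $s^{3/2}\le2^s$, it follows that $M^{3/2}\le2^{-13}\epsilon^2n^{1/s}$. Using $\log(M)\le M^{1/2}\le M^{s/2}$, we get
\[
M^s\log(M)\le\big(M^{3/2}\big)^s\le\big(2^{-13}\epsilon^2\big)^s\,n\le\frac{\epsilon^2n}{64}.
\]
Theorem \ref{thm:strong} now gives
\[
\Prob\left(\Vert\hat f_n-f\Vert_2\ge\epsilon\right)\le\binom ds\exp\left\{-\frac{\epsilon^2n}{64}\right\}\le\binom ds\exp\left\{-\frac{3\epsilon^3n}{41\times2^{10}}\right\},
\]
which is smaller than the stated bound.
\end{proof}

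\begin{proof}[Proof of Corollary \ref{cor:consistency}]
Fix $\epsilon\in(0,1]$. Since $\log(M)\le M\le24\epsilon^{-2}2^s$ and $M=o(n^{1/s})$,
\[
\frac{M^s\log(M)}{n}\le\frac{24}{\epsilon^2}\left(\frac{2M}{n^{1/s}}\right)^s\to0 .
\]
Also $\log\binom ds\le s\log(d)=o(n)$. The bound in Theorem \ref{thm:strong} is therefore $\exp\{o(n)-\epsilon^2n/32\}$, which tends to zero.
\end{proof}

\end{document}
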